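# Bounding the Computational Cost of Dynamic Logit Demand Models with Switching Costs and Replacement Purchases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward-looking demand models require solving a Bellman equation whose state contains the price of every product. We study the cost of doing so when consumers have logit taste shocks, occupy one of $J$ household states, and cannot affect the market state, which is an arbitrary Markov process given by a simulator. Suppose the switching cost, or the price of a replacement, is at most $c\ge1$ in units of the logit scale. We compute choice probabilities to accuracy $\varepsilon$ in expected time $(J/\varepsilon)^5\exp(O(c\log^2(2cH)))$, where $H=1/(1-\beta)$ and $\beta$ is the discount factor. We also obtain the bound $(J/\varepsilon)^5\exp(O(c^3))$ for every $\beta<1$. Neither bound involves the dimension of the market state. Conversely, every method that treats utilities as a black box needs $\exp(\Omega(c/\log c))$ evaluations on some switching-cost model with $J$ and $H$ polynomial in $c$. Finally, predicting a market share for durable goods with replacement is PSPACE-hard when the number of products, the horizon and the size of utilities and prices may grow polynomially. This holds even when prices follow a Gaussian vector autoregression with one scalar shock.

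## 1 Introduction

Dynamic versions of the demand model of Berry, Levinsohn and Pakes (1995) are now standard for durable goods, storable goods and services with switching costs. In these models, a consumer must forecast the prices and qualities of all products. Dubé, Fox and Su (2008), hereafter DFS, keep the whole price vector in the state. They let prices follow a vector autoregression, approximate the value function by Chebyshev polynomials, and impose Bellman's equation as a constraint on estimation. Their dynamic experiments have two products and a one-time purchase. Applications with many products and repeated purchases usually assume instead that consumers track a few inclusive values (Hendel and Nevo 2006; Gowrisankaran and Rysman 2012; Shcherbakov 2016).

For the static model, DFS trace the speed of computation to one economic quantity, the Lipschitz constant of the share inversion. We ask what quantity governs the dynamic model. The usual candidates are the dimension of the state and the discount factor. We find that it is *lock-in*: how much a consumer's past choices can be worth to her, relative to the scale of her taste shocks.

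Our first goal is an upper bound. We give a simulation algorithm whose cost is exponential in lock-in, quasi-polynomial in the horizon $H$, and polynomial in $J$ and $1/\varepsilon$. It needs no densities, smoothness or sufficient statistics. With bounded switching costs or replacement prices, the dependence on $H$ can be removed.

Our second goal is to show that the exponential dependence on lock-in is necessary. For black-box methods we prove an unconditional lower bound. When $J$ and $H$ are polynomial in the switching cost, it matches the upper bound up to logarithmic factors in the exponent. We then return to the autoregressive prices of DFS and allow the consumer to replace her durable. Predicting a single market share becomes PSPACE-hard.

Several literatures seek bounds that are free of dimension. The random grid method of Rust (1997) needs strong restrictions on transition densities (Bray 2022). Kearns, Mansour and Ng (2002) need only a simulator, but their cost is exponential in $H$. Grill et al. (2019) use logit smoothing to obtain the rate $\varepsilon^{-4}$, up to logarithms, for a fixed discount factor. Beck et al. (2023) obtain a polynomial rate whose constants blow up as $\beta\to1$. Goldberg and Chen (2018) achieve polynomial dependence on the horizon at fixed accuracy, but for a single stopping decision. To our knowledge, no earlier dimension-free bound covers repeated choice among many alternatives at a cost subexponential in the horizon, apart from arguments that replace the horizon by a mixing time. With a switching cost $c$, that mixing time can be of order $e^c$, so those arguments are doubly exponential in $c$.

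Another literature proves lower bounds for sequential decisions. In Papadimitriou (1985), Kearns, Mansour and Ng (2002) and Dyer and Stougie (2006), the agent influences the distribution of later events or steers an exponentially large state. Our consumer does neither, and with perfect foresight she would solve her problem by a short backward recursion. Our lower bounds use the interactive proofs of Lund et al. (1992), Shamir (1992) and Shen (1992), and a polynomial argument of Juma et al. (2009) and Aaronson and Wigderson (2009). The new step is to make a price-taking consumer carry out these proofs through the timing of her purchases.

Section 2 presents the model, Section 3 the upper bounds and Section 4 the lower bounds. All proofs are in the appendix.

## 2 The Demand Model

The market state $X_t$ is a Markov process on a measurable space, with transition operator $\mathsf P$. It may contain prices, characteristics, demand shocks, the date and any amount of history. The consumer observes it and cannot influence it.

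She enters a period in household state $s\in\{1,\dots,J\}$ and chooses her next state $j$. She receives $r(x,s,j)\in[-\infty,\infty)$ plus an independent mean-zero type I extreme value shock of unit scale. For each $(x,s)$, some $j$ has finite utility. At discount factor $b$, her value function and continuation values satisfy

$$V_b(x,s)=\log\sum_j e^{r(x,s,j)+v_b(x,j)},\qquad v_b(x,j)=b\,\mathsf PV_b(x,j).\tag{1}$$

Her actual discount factor is $\beta<1$, and $H=1/(1-\beta)$. She chooses $j$ with probability proportional to $e^{r(x,s,j)+v_\beta(x,j)}$.

For $h\in\mathbb R^J$, write $\operatorname{osc}h=\max_jh_j-\min_jh_j$ and $\|h\|=\max_j|h_j|$. We assume that $\operatorname{osc}V_0(x,\cdot)$ is bounded. Subtracting a function of $x$ from $r$ does not affect choices, so we may normalize $\min_sV_0(x,s)=0$. Equation (1) then has a unique bounded solution.

The model has *lock-in at most* $c$, where $c\ge1$, if

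$$\operatorname{osc}V_b(x,\cdot)\le c\quad\text{for all }x\text{ and all }b\in[0,\beta].\tag{2}$$

By (1), a sufficient condition on primitives is that $r$ is finite and

$$|r(x,s,j)-r(x,s',j)|\le c\quad\text{for all }x,s,s',j.\tag{3}$$

Two examples are central. In both, prices are measured in utility units.

*Switching costs.* The state is the product chosen last period, and
$$r(x,s,j)=\gamma_j-p_j(x)-c\,\mathbf 1\{j\ne s\}.$$
Condition (3) holds whatever the prices.

*Replacement.* The state is the durable that the consumer owns. She may keep it and receive $\gamma_s$, or buy any product $j$ and receive $\gamma_j-p_j(x)$. Each of these $J+1$ actions has its own logit shock, so
$$r(x,s,j)=\gamma_j+\log\big(\mathbf 1\{j=s\}+e^{-p_j(x)}\big).$$
Condition (3) holds if prices lie in $[0,c-1]$.

We charge one unit of time for simulating a transition of $X$, evaluating $r$, drawing a random number, or performing an arithmetic operation, including $\exp$ and $\log$. The dimension of $X$ matters only through the cost of these primitives. Constants $C$ and those implicit in $O(\cdot)$ are absolute.

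## 3 Upper Bounds on the Cost of Solving Bellman's Equation

### 3.1 The Algorithm

A *rule* is a randomized routine that receives $x$ and returns a vector $w\in[0,2c]^J$, using fresh randomness at each call. The vector is a guess at the continuation values, up to a common constant. It induces choice probabilities and an expected one-period payoff,

$$\pi_w(j\mid s)\propto e^{r(x,s,j)+w_j},\qquad g_w(s)=\log\sum_je^{r(x,s,j)+w_j}-\sum_j\pi_w(j\mid s)w_j.$$

A *rollout* of a rule from $x$ at discount factor $b$ proceeds as follows. Draw $N$ with $\Pr(N\ge t)=b^t$, simulate $X_1,\dots,X_N$, and call the rule at each $X_t$ to obtain $\pi_t$ and $g_t$. Set $G_{N+1}=0$ and $G_t=g_t+\pi_tG_{t+1}$, and return the vector $G_1$.

The *improvement* of a rule is a new rule. It averages independent rollouts, subtracts the smallest coordinate, and caps each coordinate at $2c$.

The algorithm starts with the myopic rule $w\equiv0$ at $b=0$. It repeatedly replaces $b$ by
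$$\min\{\beta,\ b+(1-b)/(20c)\}$$
and improves the rule once. On reaching $\beta$, it makes a few more improvements with growing sample sizes. It calls the last rule at the state of interest. The appendix gives the sample sizes.

The ingredients are familiar. Improvement is the Newton, or policy iteration, step of Puterman and Brumelle (1979), Rust (1987) and Aguirregabiria and Mira (2002). Rollouts are the forward simulations of Hotz et al. (1994), nested as in Kolodko and Schoenmakers (2006). Raising the discount factor gradually is a known heuristic (François-Lavet, Fonteneau and Ernst 2015). The final phase follows the idea of Grill et al. (2019). Our contribution is the bound on the depth of nesting.

### 3.2 Running Time

**Theorem 1.** *Suppose lock-in is at most $c$. For every state $x$ and $\varepsilon\in(0,1)$, the algorithm returns $w$ with*
$$E\big[\operatorname{osc}(w-v_\beta(x,\cdot))^2\big]\le\varepsilon^2$$
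*in expected time at most $(J/\varepsilon)^5\exp\big(Cc\log^2(2cH)\big)$.*

Two facts drive the result. First, raising the discount factor may change the value function greatly, but most of the change is common to all household states and leaves choices alone. Second, an improvement squares the loss of a rule, with a constant that does not depend on the discount factor. The usual local analysis of this step has constants that deteriorate as $\beta\to1$ (see Cen et al. 2022). Together, these facts let us reach $\beta$ in $\lceil 20c\log H\rceil$ steps.

The quantity $\operatorname{osc}(w-v_\beta)$ bounds the error in every log choice probability at $x$. A predicted market share at date $t$ is a sum of products of $t+1$ such probabilities, averaged over consumer types. Its logarithmic error is therefore at most the sum of these errors over dates and types. So the theorem also covers the share equations of a dynamic random coefficients model with finitely many types.

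Under the primitive condition (3), the discount factor drops out.

**Theorem 2.** *Suppose (3) holds. For every $\beta<1$, the accuracy in Theorem 1 can be attained in expected time at most $(J/\varepsilon)^5\exp(Cc^3)$.*

## 4 Lower Bounds on the Cost of Predicting Market Shares

### 4.1 Switching Costs and Black-Box Methods

A *black-box method* knows $J$, $c$, $\beta$ and the transition law of $X$. It learns prices by querying market states of its choice, and each query returns the whole price vector. The method may be adaptive and randomized, and all its other computation is free. This class includes grid methods, collocation, simulation methods and networks trained on Bellman residuals, whether solved by nested iteration or by constrained optimization.

**Theorem 3.** *For every sufficiently large $c$, there is a family of models with switching cost $c$, prices in $[0,c]$, $J\le c^5$ and $H\le c^9$ with the following property. Suppose a black-box method estimates a specified date-zero choice probability within $1/3$, with probability at least $2/3$, in every model of the family. Then in some model its expected number of queries is at least $\exp(c/(C\log c))$.*

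On this family, Theorem 1 gives the upper bound $\exp(O(c\log^2c))$. The logarithm of the worst-case cost is thus linear in the switching cost, up to logarithmic factors.

### 4.2 Replacement Purchases with Autoregressive Prices

One might hope that a parametric price process would help. Following the DFS experiments, let

$$p_{t+1}-\bar p=A(p_t-\bar p)+\sigma\psi_{t+1},\tag{4}$$

where the market state is the price vector $p_t\in\mathbb R^J$. We take the $\psi_t$ to be independent standard normal scalars. There is one consumer type and there are no demand shocks.

**Theorem 4.** *There is a sequence of replacement models with prices (4), indexed by $n$ and computable in time polynomial in $n$, with the following properties.*

*(i) The matrix $A$ is nilpotent with entries in $\{0,1\}$. The numbers $J$, $H$ and the entries of $\gamma$, $\bar p$ and $\sigma$ are integers bounded by a polynomial in $n$.*

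*(ii) From any quantified Boolean formula of length $n$, one can compute in polynomial time a polynomially bounded integer price vector $p_0$. At $p_0$, an owner of product 1 buys product 2 with probability at least $0.99$ if the formula is true, and at most $0.01$ if it is false.*

*Hence approximating a market share within $1/3$ is PSPACE-hard.*

Only the current prices depend on the formula, so the theorem also restricts how the solution can be represented. Unless every problem in PSPACE has polynomial-size circuits, no circuits of polynomial size approximate these continuation values within $1/2$ at all the price vectors in (ii). This covers polynomial expansions and neural networks that can be evaluated in polynomial time, however their coefficients are found.

## 5 Conclusions

With logit shocks and an exogenous market state, lock-in governs the worst-case cost of dynamic demand. For a bounded switching cost, neither a large state space nor a patient consumer prevents computation in polynomial time. As the switching cost grows, every black-box method needs nearly exponential time. With replacement purchases and large utilities, the problem is hard even under linear Gaussian prices.

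These are worst-case results. The constants in the upper bounds are large, and we make no claim about speed in current applications. The results concern the consumer's problem at given parameters and beliefs, and do not address the share inversion or the parameter search. Both lower bounds let the number of products grow. They leave open the case of a fixed number of products with large switching costs.

## References

[1] Aaronson, S. and A. Wigderson (2009), Algebrization: A New Barrier in Complexity Theory. *ACM Transactions on Computation Theory*, 1(1).

[2] Aguirregabiria, V. and P. Mira (2002), Swapping the Nested Fixed Point Algorithm. *Econometrica*, 70(4).

[3] Azar, M. G., R. Munos and H. J. Kappen (2013), Minimax PAC Bounds on the Sample Complexity of Reinforcement Learning with a Generative Model. *Machine Learning*, 91.

[4] Beck, C., A. Jentzen, K. Kleinberg and T. Kruse (2023), Nonlinear Monte Carlo Methods with Polynomial Runtime for Bellman Equations of Discrete Time High-Dimensional Stochastic Optimal Control Problems. arXiv:2303.03390.

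[5] Berry, S., J. Levinsohn and A. Pakes (1995), Automobile Prices in Market Equilibrium. *Econometrica*, 63(4).

[6] Bray, R. L. (2022), A Comment on "Using Randomization to Break the Curse of Dimensionality." *Econometrica*, 90(4).

[7] Cen, S., C. Cheng, Y. Chen, Y. Wei and Y. Chi (2022), Fast Global Convergence of Natural Policy Gradient Methods with Entropy Regularization. *Operations Research*, 70(4).

[8] Dubé, J.-P., J. T. Fox and C.-L. Su (2008), Improving the Numerical Performance of BLP Static and Dynamic Discrete Choice Random Coefficients Demand Estimation. Working paper; revised version in *Econometrica*, 80(5), 2012.

[9] Dümbgen, L., S. van de Geer, M. Veraar and J. Wellner (2010), Nemirovski's Inequalities Revisited. *American Mathematical Monthly*, 117(2).

[10] Dyer, M. and L. Stougie (2006), Computational Complexity of Stochastic Programming Problems. *Mathematical Programming*, 106.

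[11] Fortnow, L. and C. Lund (1993), Interactive Proof Systems and Alternating Time-Space Complexity. *Theoretical Computer Science*, 113.

[12] François-Lavet, V., R. Fonteneau and D. Ernst (2015), How to Discount Deep Reinforcement Learning: Towards New Dynamic Strategies. arXiv:1512.02011.

[13] Goldberg, D. A. and Y. Chen (2018), Beating the Curse of Dimensionality in Options Pricing and Optimal Stopping. arXiv:1807.02227.

[14] Gowrisankaran, G. and M. Rysman (2012), Dynamics of Consumer Demand for New Durable Goods. *Journal of Political Economy*, 120(6).

[15] Grill, J.-B., O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko (2019), Planning in Entropy-Regularized Markov Decision Processes and Games. *NeurIPS*, 32.

[16] Hendel, I. and A. Nevo (2006), Measuring the Implications of Sales and Consumer Inventory Behavior. *Econometrica*, 74(6).

[17] Hotz, V. J., R. A. Miller, S. Sanders and J. Smith (1994), A Simulation Estimator for Dynamic Models of Discrete Choice. *Review of Economic Studies*, 61(2).

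[18] Juma, A., V. Kabanets, C. Rackoff and A. Shpilka (2009), The Black-Box Query Complexity of Polynomial Summation. *Computational Complexity*, 18.

[19] Kearns, M., Y. Mansour and A. Y. Ng (2002), A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes. *Machine Learning*, 49.

[20] Kolodko, A. and J. Schoenmakers (2006), Iterative Construction of the Optimal Bermudan Stopping Time. *Finance and Stochastics*, 10.

[21] Lund, C., L. Fortnow, H. Karloff and N. Nisan (1992), Algebraic Methods for Interactive Proof Systems. *Journal of the ACM*, 39(4).

[22] Papadimitriou, C. H. (1985), Games Against Nature. *Journal of Computer and System Sciences*, 31(2).

[23] Puterman, M. L. and S. L. Brumelle (1979), On the Convergence of Policy Iteration in Stationary Dynamic Programming. *Mathematics of Operations Research*, 4(1).

[24] Rust, J. (1987), Optimal Replacement of GMC Bus Engines. *Econometrica*, 55(5).

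[25] Rust, J. (1997), Using Randomization to Break the Curse of Dimensionality. *Econometrica*, 65(3).

[26] Shamir, A. (1992), IP = PSPACE. *Journal of the ACM*, 39(4).

[27] Shcherbakov, O. (2016), Measuring Consumer Switching Costs in the Television Industry. *RAND Journal of Economics*, 47(2).

[28] Shen, A. (1992), IP = PSPACE: Simplified Proof. *Journal of the ACM*, 39(4).

## A Proofs

### A.1 Proof of Theorem 1

Fix $(x,s)$. For $h\in\mathbb R^J$, write $\pi_wh=\sum_j\pi_w(j\mid s)h_j$ and
$$\Gamma_w(h)=\log\pi_we^h-\pi_wh.$$
The function $\Gamma_w$ is convex and is unchanged when a constant is added to $h$. By Jensen's inequality and Hoeffding's lemma, $0\le\Gamma_w(h)\le(\operatorname{osc}h)^2/8$. Direct substitution shows that, for every vector $v$,

$$\log\sum_je^{r(x,s,j)+v_j}=g_w+\pi_wv+\Gamma_w(v-w).\tag{5}$$

Taking $v=0$ gives $g_w\le V_0$. The definition of $g_w$ gives $g_w\ge V_0-2c$. Since $0\le V_0\le c$ after normalization, $|g_w|\le2c$.

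The value of a rule is the bounded solution of
$$V_b^w=E[g_w+\pi_wv_b^w],\qquad v_b^w=b\,\mathsf PV_b^w,$$
where $E$ averages over the rule's output. A rollout has mean $v_b^w(x,\cdot)$. By (5), the difference $D=V_b-V_b^w$ satisfies

$$D=E\big[\Gamma_w(v_b-w)+\pi_w(b\,\mathsf PD)\big].\tag{6}$$

Thus $D\ge0$. We call $\sup D$ the *loss* of the rule at $b$.

**Lemma 1.** *Let $b\le b'\le\beta$ and $\kappa=(b'-b)/(1-b)$. If a rule has loss $\rho$ at $b$ and $\rho'$ at $b'$, then $\rho'\le(\rho+\kappa c)/(1-\kappa)$.*

*Proof.* Put $\mu(x)=\min_sV_{b'}(x,s)$. Let $f$ be the bounded function of $x$ that solves $f=(b'-b)\mathsf P\mu+b\mathsf Pf$. Let $\theta=\sup(V_{b'}-V_b-f)$. Since $V_{b'}\le\mu+c$,
$$v_{b'}=b\mathsf PV_{b'}+(b'-b)\mathsf PV_{b'}\le v_b+f+b\theta+(b'-b)c.$$
Substituting in (1) gives $\theta\le b\theta+(b'-b)c$. Hence
$$V_{b'}\le V_b+f+\kappa c.$$

Similarly, let $\theta'=\inf(V^w_{b'}-V_b^w-f)$. Since $V_{b'}^w\ge\mu-\rho'$,
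$$v^w_{b'}\ge v^w_b+f+b\theta'-(b'-b)\rho'.$$
The equation for the value of the rule gives $\theta'\ge b\theta'-(b'-b)\rho'$. Hence
$$V^w_{b'}\ge V^w_b+f-\kappa\rho'.$$
Subtracting yields $\rho'\le\rho+\kappa c+\kappa\rho'$. ∎

The next proof sums conditional variances along a path, a device also used by Azar, Munos and Kappen (2013).

**Lemma 2.** *Let the rule $w$ have loss at most $\rho\le1/2$ at $b\le\beta$. Suppose the rule $w'$ returns $v_b^w(x,\cdot)+\zeta$ up to an additive constant, where $E\|\zeta\|^2\le\eta^2$ at every $x$. Then $w'$ has loss at most $2\rho^2+2H\eta^2$ at $b$.*

*Proof.* Let $D=V_b-V_b^w$ and $d=b\mathsf PD=v_b-v_b^w$. Both take values in $[0,\rho]$. Fix a realization of $w'$, and abbreviate $\pi=\pi_{w'}$ and $\Gamma=\Gamma_{w'}$. By convexity, and because $e^y\le1+y+y^2$ for $|y|\le1$,

$$\Gamma(v_b-w')=\Gamma(d-\zeta)\le\tfrac12\Gamma(2d)+\tfrac12\Gamma(-2\zeta)\le2\operatorname{Var}_\pi d+\|\zeta\|^2.\tag{7}$$

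Identity (5) gives $V_b\ge g_{w'}+\pi v_b$. Applied first to $w$ and then to $w'$, it also gives
$$V_b^w\le\log\sum_je^{r+v_b^w}=g_{w'}+\pi v_b^w+\Gamma(-\zeta).$$
Therefore $D\ge\pi d-\|\zeta\|^2/2$.

Let $\phi(y)=2\rho y-y^2$. On $[0,\rho]$, this function is increasing, concave, $2\rho$-Lipschitz and at most $\rho^2$, and $\phi(0)=0$. Concavity gives $\phi(d)\ge b\mathsf P\phi(D)$. Also $\phi(\pi d)=\pi\phi(d)+\operatorname{Var}_\pi d$. It follows that

$$\phi(D)\ge\operatorname{Var}_\pi d+\pi\big(b\mathsf P\phi(D)\big)-\rho\|\zeta\|^2.\tag{8}$$

Let $D'=V_b-V_b^{w'}$ and $\theta=\sup(D'-2\phi(D))$. Apply (6) to $w'$, use (7) and (8), and average over $w'$. This gives $\theta\le(1+2\rho)\eta^2+b\theta$. Thus $\theta\le2H\eta^2$, and $D'\le2\rho^2+2H\eta^2$. ∎

*One improvement.* Suppose a rule has loss at most $\rho\le1/2$. Then $\operatorname{osc}v_b^w\le c+\rho\le2c$. Let $\hat v$ be the average of $n$ rollouts. After subtracting the minimum and capping, the output differs from $v_b^w-\min_jv_b^w$ by at most $2\|\hat v-v_b^w\|$ in each coordinate.

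Nemirovski's inequality (see Dümbgen et al. 2010) states that the average $\bar G$ of $n$ independent copies of a random vector $G\in\mathbb R^J$ satisfies
$$E\|\bar G-EG\|^2\le C\log(2J)\,E\|G\|^2/n.$$
Here $\|G_1\|\le2cN$ and $EN^2\le2H^2$. So $n=\lceil Cc^2H^3\log(2J)/\rho^2\rceil$ rollouts give $\eta^2=\rho^2/(2H)$. By Lemma 2, the improved rule has loss at most $3\rho^2$.

A rollout makes at most $H$ calls in expectation, with $O(J^2)$ other work per call. Starting from a bound of order $J^2$, each improvement therefore multiplies our bound on expected time, which is uniform in $x$, by at most
$$Cc^2H^4\log(2J)/\rho^2.$$

*Reaching $\beta$.* The myopic rule has zero loss at $b=0$. Suppose the current loss is at most $1/8$. Each increase in $b$ has $\kappa\le1/(20c)$, so by Lemma 1 the loss becomes at most $(1/8+1/20)/(19/20)<1/5$. An improvement with $\rho=1/5$ reduces it to at most $3/25<1/8$. We reach $\beta$ within $\lceil20c\log H\rceil$ steps.

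*Reaching accuracy $\varepsilon$.* Let $I\ge0$ be the least integer with $\varepsilon^{2^{-I}}\ge3/8$. Put $\rho_i=\varepsilon^{2^{i-I}}/3$ for $0\le i\le I$. Then $1/8\le\rho_0\le1/3$ and $\rho_{i+1}=3\rho_i^2$. Make improvements with $\rho_0,\dots,\rho_I$. The last output satisfies
$$\operatorname{osc}(w-v_\beta)\le\rho_I+2\|\zeta\|,$$
whose root mean square is at most $(1+\sqrt2)\rho_I\le\varepsilon$.

*Total time.* There are $k\le20c\log H+I+2$ improvements, and $\prod_i(3\rho_i)^{-2}\le\varepsilon^{-4}$. The expected time is at most
$$J^2\varepsilon^{-4}\big(Cc^2H^4\log(2J)\big)^k.$$
Since $(\log 2J)^k\le2J\,k!$, this is at most $J^3\varepsilon^{-4}\exp(O(c\log^2(2cH)+I^2))$. Finally, $I=O(1+\log\log(3/\varepsilon))$, so $\exp(O(I^2))=O(1/\varepsilon)$. We obtain the bound

$$J^3\varepsilon^{-5}\exp\big(O(c\log^2(2cH))\big).\tag{9}$$

∎

### A.2 Proof of Theorem 2

Put $L=e^{2c}$. By (3), $\pi_w(j\mid s)\ge\pi_w(j\mid1)/L$ for all $w\in\mathbb R^J$, $x$, $s$ and $j$. Each matrix $\pi_w$ therefore shrinks oscillations by the factor $1-1/L$. These matrices are the Jacobians of the map from $v$ to $V$ in (1), so
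$$\operatorname{osc}(V_\beta-V_b)\le(1-1/L)\operatorname{osc}(v_\beta-v_b).$$
For $b\le\beta$ we have $v_\beta-v_b=(\beta-b)\mathsf PV_\beta+b\mathsf P(V_\beta-V_b)$. Hence
$$\sup_x\operatorname{osc}(v_\beta-v_b)\le cL(\beta-b).$$

Define the *error* of a rule as $\sup_x(E[\operatorname{osc}(w-v_\beta)^2])^{1/2}$. Run the algorithm of Theorem 1 at discount factor $\min\{\beta,1-1/(8cL^2)\}$ with accuracy $1/(8L)$. By (9), this gives a rule with error at most $1/(4L)$ and expected time $J^3\exp(O(c^3))$.

Now let a rule have error at most $\delta\le1/L$. At discount factor $\beta$, the first term of (6) has expectation in $[0,\delta^2/8]$. The second term shrinks oscillations by the factor $1-1/L$. Thus
$$\operatorname{osc}(v_\beta^w-v_\beta)\le L\delta^2/8,$$
and in particular $\operatorname{osc}v^w_\beta\le2c$.

Cut each rollout off at $N_0=\lceil L\log(16c/\delta^2)\rceil$ periods. Its mean changes by
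$$\beta^{N_0}E\big[\pi_1\cdots\pi_{N_0}v_\beta^w(X_{N_0},\cdot)\big],$$
whose oscillation is at most $2ce^{-N_0/L}\le\delta^2/8$. With $O(c^2N_0^2\log(2J)/\delta^4)$ rollouts, the oscillation of the sampling error has root mean square at most $\delta^2/8$. Subtracting the minimum and capping at most doubles the oscillation of the total error. The new rule thus has error at most $2(L+2)\delta^2/8\le L\delta^2$.

Let $I\ge0$ be least with $\varepsilon^{2^{-I}}\ge1/4$. Apply this step with $\delta=\varepsilon^{2^{i-I}}/L$ for $i=0,\dots,I-1$. The final error is at most $\varepsilon$. These steps multiply the expected time by at most
$$\varepsilon^{-4}(\log2J)^I\exp(O(cI+I^2))\le J\varepsilon^{-5}\exp(O(c^2)).$$
∎

### A.3 Crossing Games

Both lower bounds use the following game. A directed graph has its edges arranged in consecutive layers, leading from a start vertex to a target. Parallel edges are allowed. Before the player moves in layer $i$, nature reveals a signal whose law does not depend on her moves. The signals revealed so far determine which edges of that layer are open. The *value* is the largest probability with which she can reach the target along open edges. We use only *yes* games, of value 1, and *no* games, of value at most $1/8$.

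Add a first layer with two open edges. The edge *try* leads to the old start. The edge *pass* leads to a separate lane that reaches the target and has an open edge in every layer. Let $m$ be the resulting number of layers.

Choose $W$ so that the vertices at each depth can be numbered within $\{0,\dots,W-3\}$, with the start and target numbered 0. Put $T=mW$. Give an edge $e$ of layer $i$, from vertex $y$ to vertex $y'$, the dates
$$a_e=(i-1)W+y,\qquad z_e=iW+y'.$$
The intervals $[a_e,z_e)$ of a sequence of edges tile $[0,T)$ exactly when the edges form a path from start to target. Signal $i$ is revealed at date $(i-1)W$. At date $a_e$, the consumer therefore knows signals $1,\dots,i$ and no later ones.

Edges will be products. A purchase history *follows* a path if it acquires each edge $e$ of the path at $a_e$, holds it until $z_e$, and does nothing else before $T$. Fix $B>0$. The *score* of a history is:

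- $0$ if it follows an open path beginning with try;
- $-B/2$ if it follows an open path beginning with pass;
- $-B$ otherwise.

At date zero, action $a$ has probability proportional to $e^{Q(a)}$, where $Q(a)$ is its utility plus its continuation value. By Gibbs' variational formula and backward induction, $Q(a)$ is the maximum of

$$E\Big[\sum_{t<T}\beta^t(u_t+\mathcal H_t)+\beta^TV_\beta(X_T,s_T)\Big]\tag{10}$$

over nonanticipating randomized plans whose first action is $a$. Here $u_t$ is utility without the logit shock, and $\mathcal H_t\ge0$ is the entropy of the date-$t$ choice given the past. From now on we use utilities before normalization.

**Lemma 3.** *Let $\Delta\ge\max\{2,\log(J+1)\}$ and $B\ge16\Delta$. Suppose there is a constant $Q_0$ such that (10) is*

- *at most $Q_0+E[\text{score}]+\Delta$ for every plan, and*
- *at least $Q_0+E[\text{score}]-\Delta$ for every plan that almost surely follows an open path.*

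*Then try is chosen with probability at least $0.99$ in a yes game and at most $0.01$ in a no game.*

*Proof.* Take $Q_0=0$. Then $Q(\text{pass})\ge-B/2-\Delta$, and $Q(a)\le-B/2+\Delta$ for every $a\neq\text{try}$.

In a yes game, $Q(\text{try})\ge-\Delta$. The other actions have total probability at most $(J+1)e^{-6\Delta}<0.01$.

In a no game, a plan beginning with try follows an open path with probability at most $1/8$. Thus $Q(\text{try})\le-7B/8+\Delta$, and try has probability at most $e^{-4\Delta}<0.01$. ∎

### A.4 Proof of Theorem 3

*The game.* Let $q$ be a prime between $16n$ and $32n$. Let $F$ be a polynomial over $\mathbb F_q$ in $n$ variables, of degree at most two in each. Put $S(F)=\sum_{y\in\{0,1\}^n}F(y)$.

We write the sum-check protocol of Lund et al. (1992) as a crossing game. The player starts with the claim $y=0$. Round $k$ has two layers. In the first, she moves from her claim $y$ to any univariate polynomial $f$ of degree at most two with $f(0)+f(1)=y$. In the second, nature reveals a uniform $\alpha_k\in\mathbb F_q$, and the edge from $f$ to a new claim $y'$ is open exactly when $y'=f(\alpha_k)$. After $n$ rounds, the edge from $y$ to the target is open exactly when $y=F(\alpha_1,\dots,\alpha_n)$.

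If $S(F)=0$, she wins by always choosing the true partial sum
$$\sum_{y\in\{0,1\}^{n-k}}F(\alpha_1,\dots,\alpha_{k-1},\cdot,y).$$
If her claim is false, her $f$ differs from this polynomial and agrees with it at no more than two points. So when $S(F)\ne0$, the value is at most $2n/q\le1/8$. The graph does not depend on $F$. It has $O(n^5)$ edges, with $m=2n+2$ and $T=O(n^4)$.

*The market.* The market state consists of the date and the signals so far. There is one product per edge, and one more that the consumer holds initially. Put $B=c/2$. At a date $t<T$, the flow utility of an edge $e$ in layer $i$ is:

- $B$ at $t=a_e$ and at $t=z_e-1$, except that pass pays $B/2$ at $t=0$;
- $-B$ at $t=iW-2$ if $e$ is closed;
- $0$ at all other dates in $[a_e,z_e)$;
- $-B$ outside $[a_e,z_e)$.

These cases are consistent because $a_e<iW-2<z_e-1$. The initial product pays $-B$ before $T$. From $T$ on, every product pays zero, so by symmetry the last term of (10) is a constant $Q_0$. With $\gamma_j=B$, these utilities correspond to prices in $[0,c]$.

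Split a history on $[0,T)$ into maximal spells with one product. Call a spell *exact* if it holds an open edge precisely on that edge's interval. Net of the switching cost, an exact spell yields $0$, or $-B/2$ for pass. Any other spell yields at most $-B$, since it misses a bonus or incurs a penalty. This includes a spell that keeps the initial product. There are at most $m$ exact spells, because those of layer $i$ all contain the date $iW-2$.

To bound the entropy, consider a reference policy that stays with probability $T/(T+1)$ and otherwise switches uniformly. Put $\ell=\log((T+1)J)$. Entropy is at most cross-entropy, so
$$E\sum_{t<T}\mathcal H_t\le1+\ell\,E[\text{number of switches}].$$
If $B\ge\ell$, the bounds on spells give
$$\sum_{t<T}u_t+\ell\cdot(\text{number of switches})\le\text{score}+(m+1)\ell.$$
On a history that follows an open path, $\sum_{t<T}u_t$ equals the score.

Take $H=4BT^2$. Since $|u_t+\mathcal H_t|\le4B$ and $\sum_{t<T}(1-\beta^t)\le T^2/H$, discounting changes the sum in (10) by at most 1. Lemma 3 therefore applies with $\Delta=(m+1)\ell+2=O(n\log n)$, provided $c\ge32\Delta$. For large $c$, we can meet this condition with $n$ of order $c/\log c$. Then $J\le c^5$ and $H\le c^9$.

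*Queries.* A price query reveals at most one value of $F$. The following argument is due to Juma et al. (2009) and Aaronson and Wigderson (2009).

Take any set of fewer than $2^n$ points. By counting dimensions, some nonzero multilinear polynomial vanishes on it. That polynomial is nonzero at some $y\in\{0,1\}^n$. Multiply it by the multilinear indicator of $y$ and rescale. The result $F_0$ has degree at most two in each variable, vanishes on the set, and has $S(F_0)=1$.

Fix the method's random numbers and any transcript with fewer than $2^n$ queries. Adding the corresponding $F_0$ is a bijection between the consistent polynomials with $S=0$ and those with $S=1$. So each such transcript has the same probability under the uniform distributions on $\{S=0\}$ and $\{S=1\}$.

A successful method reports a value above $1/2$ with probability at least $2/3$ under the first distribution, and at most $1/3$ under the second. It must therefore make at least $2^n$ queries with probability at least $1/3$. For some $F$, its expected number of queries is at least $2^n/3$. ∎

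### A.5 Proof of Theorem 4

We first put the protocol of Shamir (1992) and Shen (1992) in the form we need. The point is that the verifier needs very little memory if it can reread its coins. See Fortnow and Lund (1993) for related small-space verifiers.

**Lemma 4.** *From a quantified Boolean formula, one can construct in polynomial time a crossing game that is a yes game if the formula is true and a no game otherwise. Each layer displays one fair $\pm1$ coin, either new or previously displayed, on a fixed schedule. Each edge has a label, and is open exactly when the label equals the coin of its layer.*

*Proof.* We may assume the formula is $\mathsf Q_1x_1\cdots\mathsf Q_kx_k\,\varphi$, where $\varphi$ is a conjunction of clauses with at most three literals. We may also assume that each variable occurs at most three times. To arrange this, replace the occurrences of a variable $x$ by new innermost existential variables, and link them with $x$ in a cycle of implications.

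Represent a clause by $1-\prod(1-\text{literal})$, with $\neg x$ represented by $1-x$. The product $\Phi$ of the clauses has degree at most three in each variable. Define operators that act on a polynomial $f$ through the variable $x_i$:
$$\forall_if=f(0)f(1),\qquad\exists_if=1-(1-f(0))(1-f(1)),\qquad \mathsf L_if=(1-x_i)f(0)+x_if(1).$$
Starting from $\Phi$, for $i=k,\dots,1$ apply $\mathsf L_1,\dots,\mathsf L_k$ and then $\mathsf Q_i$. Every polynomial obtained has degree at most three in each variable. The last is the constant truth value of the formula. List the polynomials in reverse order as $F_0,\dots,F_R=\Phi$, where $R=k(k+1)$. Work over a field whose size $q$ is a power of two between $24R$ and $48R$.

The verifier maintains a point $\alpha$, initially zero, and a claim $y$, initially 1. In round $l$, the claim asserts that $F_{l-1}(\alpha)=y$. Let $x_i$ be the variable of the operator that takes $F_l$ to $F_{l-1}$. The player sends a univariate polynomial $f$ of degree at most three. The verifier checks that the operator applied to $f$, evaluated at $\alpha_i$, equals $y$. It then redraws $\alpha_i$ with new coins and sets $y=f(\alpha_i)$. After round $R$, it checks that $y=\Phi(\alpha)$.

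If the formula is true, the player wins by sending the restriction of $F_l$ to the variable $x_i$. If a claim is false, any $f$ that passes the check differs from that restriction. The next claim is then true with probability at most $3/q$. A false formula is thus accepted with probability at most $3R/q\le1/8$.

The verifier need not store $\alpha$. At each step, a coordinate of $\alpha$ is either zero or given by a predetermined block of earlier coins, which can be displayed again. It evaluates $\Phi(\alpha)$ one clause at a time, keeping a running product. Its memory is therefore a constant number of field elements, with $q^{O(1)}$ possible contents.

Take these contents as the vertices. Use one layer for each message and each coin read, and one last layer that leads to the target. Omit edges that fail a check. A layer that needs no coin displays an irrelevant new one and carries each edge with both labels. ∎

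Add try and pass as in A.3, giving them the label 0. Give the pass lane both labels in every later layer. By padding, $m$ and $W$ can be made to depend only on the length $n$ of the formula. A coin first displayed in layer $i$ is the sign of $\psi_{(i-1)W}$. Let $\tau_i\le(i-1)W$ be the date of the coin displayed in layer $i$, with $\tau_1=0$. Everything else the consumer observes is independent of future coins, so it does not help her in the game.

*Products and prices.* Create a product for every potential edge $e=(i,y,y',\lambda,\tau)$, where $\lambda\in\{-1,0,1\}$, $0\le\tau\le(i-1)W$, and $y'=0$ if $i=m$. An actual edge of the game is identified with the potential edge that has its label $\lambda$ and has $\tau=\tau_i$. Attach $T-1$ auxiliary products to each potential edge. This fixes $J$. Set
$$\Delta=T\lceil\log(J+1)\rceil+3,\quad B=16\Delta,\quad M=B^2T,\quad K=M^2T^3,\quad\Pi=KT^2,\quad H=6\Pi T^2.$$

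Product $e$ has $\gamma_e=Kz_e$ and mean price $\Pi$. Auxiliary products have $\gamma=0$ and mean price $2\Pi$. Product 1, which the consumer owns initially, is auxiliary. Product 2 is try.

Let $\tilde p_{e,0}$ be the deviation of the price of $e$ from its mean. Let $\tilde p_{e,1},\dots,\tilde p_{e,T-1}$ be the deviations for its auxiliaries, and put $\tilde p_{e,T}\equiv0$. The deviations evolve by
$$\tilde p_{e,k}(t+1)=\tilde p_{e,k+1}(t)-M\lambda\,\mathbf 1\{k=a_e-\tau\}\,\psi_{t+1}.$$
This has the form (4). It depends only on $n$ and satisfies (i).

The formula enters through the initial prices. Each actual edge has the *sale price* $K(z_e-a_e)^2/2$, increased by $B/2$ for pass. Set $\tilde p_{e,a_e}(0)$ equal to the sale price minus $\Pi$. Set all other initial deviations to zero.

At date $a_e$, an actual edge then costs its sale price minus $M\lambda\psi_{\tau_i}$, where the random term is zero in the first layer. Every other purchase has a deterministic price component of at least $\Pi$. Before date $T$, the random component of any price is at most $M\psi^*$ in absolute value. Here $\psi^*$ and $\psi_*$ denote the largest and smallest of $|\psi_1|,\dots,|\psi_{T-1}|$.

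*Deterministic payoffs.* Ignore the surcharge on pass for now. Buying $e$ on sale and holding it until date $t$ yields

$$Kz_e(t-a_e)-\frac K2(z_e-a_e)^2=\frac K2(t^2-a_e^2)-\frac K2(t-z_e)^2.\tag{11}$$

The identity also holds for the initial product, with $a_e=z_e=0$. If all purchases are on sale, the first terms on the right telescope to $KT^2/2$. The second terms all vanish exactly when the history follows a path. Otherwise they subtract at least $K/2$.

A history with any other purchase yields at most $KT^2-\Pi=0$. So every history that does not follow a path yields at most $KT^2/2-K/2$.

*Random payoffs.* Put $Z=KT^2/2+M\sum_{i\ge2}|\psi_{\tau_i}|$, and restore the surcharge.

- If the history follows an open path, then $\sum_{t<T}u_t-Z$ equals the score.
- If it follows a path with a closed edge, then $\sum_{t<T}u_t-Z\le-2M\psi_*$.
- Otherwise, $\sum_{t<T}u_t-Z\le-K/2+MT\psi^*\le-K/4+(MT\psi^*)^2/K$.

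Since $K\ge4B$, in every case
$$\sum_{t<T}u_t\le Z+\text{score}+B\,\mathbf 1\{2M\psi_*<B\}+(MT\psi^*)^2/K.$$
The last two terms have expectations at most $B^2T/(2M)\le1$ and $M^2T^3/K=1$.

*Remaining terms.* The entropies in (10) sum to at most $T\log(J+1)$. In each period, $E|u_t+\mathcal H_t|\le6\Pi$, so discounting changes the expected sum by at most $6\Pi T^2/H=1$.

In the replacement model, $V_\beta(x,s)$ depends on $s$ only through $\gamma_s$ and is nondecreasing in it. A history that follows a path ends with $\gamma_s=KT$, the largest value of any product. Such a history therefore attains the largest possible last term in (10).

Let $Q_0$ be $EZ$ plus the expectation of that largest term. The hypotheses of Lemma 3 hold with the chosen $\Delta$, which proves (ii). Deciding quantified Boolean formulas is PSPACE-complete, so the theorem follows. ∎
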